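# The Price of Fejér Monotonicity in Newton–Type Methods for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method of Han and Sun for variational inequalities (VI) solves one linear system per step and converges quadratically even at degenerate solutions, but it may move away from the solution. We show that in high dimension this cannot be prevented at a fixed cost per step without losing the superlinear error estimate. The methods considered may be randomized and may use all derivatives of the mapping. They access a polyhedral feasible set through its projection and one generalized Jacobian. They must not increase the error on any smooth strongly monotone problem with a given Lipschitz constant, whatever its modulus of monotonicity and the Lipschitz constant of its Jacobian. For condition number $\kappa$ and $N\ge2$ projections per step, the best local convergence factor valid in all dimensions lies between $\rho^{N+1}$ and $2\rho^{N-2}$, where $\rho=\sqrt{(\kappa-1)/(\kappa+1)}$. The lower bound holds on problems for which Newton's method converges quadratically from every starting point.

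**Key Words.** Variational inequalities, Newton method, Fejér monotonicity, lower bound, degenerate solution.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be a nonempty polyhedron, $\Pi_S$ the projection onto $S$, and $F:\mathbb R^n\to\mathbb R^n$ a smooth mapping. A solution of $VI(S,F)$ is a point $x^*\in S$ with
$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in S,$$
or equivalently a zero of $E(x)=x-\Pi_S(x-F(x))$. Josephy's Newton method [5] solves a linear VI at each step. Han and Sun [3, 4] replaced this subproblem by a linear system. The step in [4] is
$$\hat x=x-W^{-1}E(x),\qquad W=I-P(I-F'(x)),\tag{1.1}$$
where $P$ is a generalized Jacobian of $\Pi_S$ at $x-F(x)$. If $F'$ is Lipschitz continuous and $F'(x^*)$ is positive definite, then
$$\|\hat x-x^*\|=O(\|x-x^*\|^2)\quad\text{as }x\to x^*\tag{1.2}$$
[4, Theorem 2.1 and Remark 2.1]. This holds even if $x^*$ is *degenerate*, that is, if $\Pi_S$ is not differentiable at $x^*-F(x^*)$.

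For global convergence, Section 4 of [4] safeguards Newton steps by the projection and contraction (PC) method [14]. The PC method is Fejér monotone:
$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|.$$
The combined method has no such guarantee. Thus Theorem 4.1 of [4], on the PC method, asserts that the iterates are bounded, while the rate statement in Theorem 4.2, on the combined method, presupposes an accumulation point.

Solodov and Svaiter later obtained Fejér monotonicity together with superlinear convergence. Their methods solve linear systems for smooth equations [12], but return to subproblems of Josephy's type for complementarity problems [13]. Methods for nonsmooth equations such as [15, 16] keep linear subproblems and accept some steps that need not be Fejér monotone. This leaves the question whether a bounded number of projections and linear systems per step can give both properties at degenerate solutions.

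We prove that no bound independent of the dimension suffices. Section 2 describes the class of methods and constructs problems of condition number $\kappa$ on which (1.1) converges quadratically from every point. Section 3 shows that, on one of these problems, a Fejér monotone method cannot use $N$ projections to reduce the error by a factor appreciably better than
$$\rho^{N+1},\qquad \rho=\sqrt{\frac{\kappa-1}{\kappa+1}},\tag{1.3}$$
from certain starting points arbitrarily close to the solution. If the error is allowed to grow by a constant factor $C$, then halving it still takes $\Omega(\kappa/C^2)$ projections. In $\ell^2$, a single problem forces linear convergence at best on the whole run of a deterministic Fejér monotone method. Section 4 shows that the rate (1.3) is attained, and that the obstruction disappears if the solution is nondegenerate or if one linear VI may be solved.

Finding the solution of these problems is easy. The difficulty for a Fejér monotone method is that it may not move there until it has excluded every other problem on which the same move would increase the error.

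The finite-dimensional result has three restrictions.

- The dimension depends on the number of calls, so eventual superlinear convergence of a run in a fixed dimension is not excluded.
- The set $S$ is accessed only through $\Pi_S$ and one generalized Jacobian. This is how we allow arbitrary linear algebra without allowing linear VI subproblems.
- The method may know a Lipschitz constant of $F$. As in [4], it is given neither a modulus of strong monotonicity nor a Lipschitz constant of $F'$.

## 2. Stable procedures and a family of test problems

Unmarked norms are Euclidean, and $K^\circ$ denotes the polar of a cone $K$. Let $P_S(z)$ be the orthogonal projector onto the subspace parallel to the smallest face of $S$ containing $\Pi_S(z)$. This matrix is an element of the generalized Jacobian of Han and Sun [6], and it equals $\Pi_S'(z)$ whenever the derivative exists. We take $P=P_S(x-F(x))$ in (1.1).

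Call $VI(S,F)$ *admissible* if $S$ is a nonempty polyhedron, $F$ is $C^\infty$ and strongly monotone on the whole space, $F'$ is Lipschitz continuous, and $\|F'(x)\|\le3$ for all $x$. Such a problem has a unique solution $x^*$. Call it *$\kappa$–conditioned* if, in addition,
$$\|F'(x)\|\le1,\qquad\langle F'(x)v,v\rangle\ge\kappa^{-1}\|v\|^2\quad\text{for all }x,v.$$

An *$(N,R)$–procedure* receives a point $x$ and returns a point $T(x)$. In between, it makes the following calls, adaptively and in any order:

- at most $N$ *projection calls*, each returning $\Pi_S(z)$ and $P_S(z)$ at a chosen $z$;
- at most $R$ *evaluations*, each returning $F$ and all its derivatives at a chosen point, feasible or not.

All other computation is free, and the procedure may use a random seed. Its rules are Borel functions of $x$, the seed and the entries of the earlier answers. In the proofs we sometimes supply modified answers, and we let the procedure stop if no rule applies to them.

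For $C\ge1$, the procedure is *$C$–stable* if, for every admissible problem and every $x\in S$,
$$\|T(x)-x^*\|\le C\|x-x^*\|\quad\text{with probability one.}\tag{2.1}$$
A method that is Fejér monotone on admissible problems gives a $1$–stable procedure: run it until it would exceed either budget, and return its latest iterate. A procedure may therefore represent one iteration or many, with arbitrary memory.

Fix $\kappa>1$, integers $N,R\ge1$, and $\varepsilon\in(0,1)$. With $\rho$ as in (1.3), put
$$\mu=\frac1\kappa=\frac{1-\rho^2}{1+\rho^2},\qquad m=N+1,\qquad\theta=(1-\varepsilon)\rho^{m}.$$
The test problems have the form
$$S=K\times\mathbb R,\qquad F(y,t)=(My,\psi(t)),\qquad x^*=(0,t^*),\tag{2.2}$$
where $K$ is a polyhedral cone.

### The function $\psi$

The last coordinate serves only to keep the procedure from evaluating $F$ exactly at $x^*$. Let $\chi_0$ be a $C^\infty$ function with compact support in $(-1,1)$ that equals $1$ on $[-\frac12,\frac12]$. Given digits $a_i\in\{1,\dots,2^i\}$ and lengths $1=\ell_0>\ell_1>\cdots>0$, define
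$$t_0=0,\qquad t_i=t_{i-1}+2a_i\ell_i,\qquad U_i=(t_i-\ell_i,t_i+\ell_i),$$
$$\phi(t)=t-\sum_{i\ge1}(t_i-t_{i-1})\,\chi_0\Big(\frac{t-t_{i-1}}{\ell_{i-1}}\Big),\qquad\psi=\frac{1+\mu}2\,\phi .$$
Put $\varepsilon_1=\min\{\varepsilon/4,\rho^2\}$. Choose the $\ell_i$ successively, independently of the digits, so small that $(2^{i+1}+1)\ell_i\le\ell_{i-1}/2$ and that the derivatives of orders $0,\dots,i+1$ of the $i$th summand are bounded by $2^{-i}\varepsilon_1$. Then $\phi$ is $C^\infty$ and
$$|\phi'-1|\le\varepsilon_1,\qquad|\phi''|\le\varepsilon_1,\qquad\mu\le\psi'\le1.$$
The closure of $U_i$ lies in the closed middle half of $U_{i-1}$. Hence $t^*=\lim t_i$ belongs to every $U_i$, and $\phi(t^*)=t^*-\sum_i(t_i-t_{i-1})=0$.

**Lemma 2.1** *Let the digits be independent and uniformly distributed. Suppose that a deterministic rule is given $a_1,\dots,a_h$ and evaluates $\phi$ and its derivatives at adaptively chosen points. Then the probability that it ever chooses $t^*$ is at most $2^{-h}$.*

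**Proof.** Let $\phi_i$ be obtained by keeping only the first $i$ summands. It depends only on $a_1,\dots,a_i$, and it agrees with $\phi$ near every point outside $U_i$.

Consider the run in which the $i$th evaluation is answered with $\phi_{h+i}$. Its $i$th point depends only on $a_1,\dots,a_{h+i-1}$. Given these digits, the $2^{h+i}$ possible intervals $U_{h+i}$ are disjoint, so the point lies in $U_{h+i}$ with probability at most $2^{-h-i}$. If this happens for no $i$, the run coincides with the true run and avoids $t^*$. $\square$

### The matrix $M$ and the cone $K$

Choose $r\in(0,\rho)$ with $r^m>\theta$, and put
$$\beta=\frac{2\mu r}{1-r^2},\qquad\beta_0=\beta\sqrt{\frac{1-r^2}2}.$$
Since $\mu^2+\beta^2=\mu^2(1+r^2)^2/(1-r^2)^2<1$, there is $\gamma>0$ with $\mu^2+(\beta+\gamma\sqrt m)^2\le1$. A small $\delta>0$ and a large integer $d$ will be fixed below. Write
$$y=(y_0,y_1,\dots,y_m),\qquad y_0\in\mathbb R,\qquad y_j=(s_j,p_j,q_j)\in\mathbb R\times\mathbb R^d\times\mathbb R^d\quad(j\ge1),$$
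so that $n=2+m(2d+1)$. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$. Define a matrix $B$ by
$$(By)_0=\beta_0\langle e_1,p_1\rangle-\gamma\sum_{j=1}^ms_j,\qquad(By)_{q_j}=\beta p_{j+1}\quad(1\le j<m),$$
all other components being zero, and set
$$M=\mu I+B-B^T.$$
Apart from the terms in $\gamma$, the matrix $B-B^T$ couples disjoint pairs of coordinates with weights at most $\beta$. So $\|B-B^T\|\le\beta+\gamma\sqrt m$, and
$$M+M^T=2\mu I,\qquad\|M\|\le1.\tag{2.3}$$

The cone depends on indices $\alpha_1,\dots,\alpha_m\in\{1,\dots,d\}$. With $\alpha_0=1$, let
$$Q=\{(s,p,q):\|(p,q)\|_\infty\le\delta s\},\qquad g_j=(\delta,e_{\alpha_{j-1}},e_{\alpha_j}),$$
$$K_j=Q+\mathbb R_+g_j,\qquad K=\mathbb R\times K_1\times\dots\times K_m.$$
Note that
$$Q^\circ=\{(s,p,q):\delta(\|p\|_1+\|q\|_1)\le-s\}.\tag{2.4}$$

Regard $g_j$ also as a vector in the $y$–space supported on block $j$, and let $g_0$ be the unit vector of the coordinate $y_0$. Define $u=\sum_{j=0}^mc_jg_j$ by
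$$c_m=r^{-m},\qquad\langle Mg_j,u\rangle=0\quad(0\le j<m).\tag{2.5}$$
This system for $c_0,\dots,c_{m-1}$ has a positive definite matrix by (2.3). The numbers $\langle Mg_i,g_j\rangle$ and $\langle g_i,g_j\rangle$ are continuous in $\delta\ge0$ and do not depend on $d$ or on the indices. The same is therefore true of the $c_j$ and of $\|u\|$.

For $\delta=0$ the equations read
$$\mu c_0=\beta_0c_1,\qquad2\mu c_1+\beta_0c_0=\beta c_2,\qquad2\mu c_j+\beta c_{j-1}=\beta c_{j+1}\quad(2\le j<m).$$
Their solution is $c_0=\sqrt{2/(1-r^2)}$ and $c_j=r^{-j}$ for $j\ge1$. It satisfies
$$\|u\|^2=\frac{2r^{-2m}}{1-r^2},\qquad\frac{c_0}{\|u\|}=r^m,\qquad\frac{\mu\|u\|^2}{c_m^2}=\frac{2\mu}{1-r^2}<\frac2{1+\rho^2}.$$
By continuity we can fix $\delta>0$ such that all $c_j$ are positive, $\mu\|u\|^2<2c_m^2$, and
$$c_0>\theta\|u\|,\qquad\delta\|u\|\big(5+4\sqrt{R/\varepsilon}\big)<\gamma c_0.\tag{2.6}$$
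Finally, fix $d$ so large that, with $\xi_0=4R/(\varepsilon d)$,
$$\frac{8N^2}{\delta^2d}\le\frac\varepsilon4,\qquad\mu\|u\|^2<2(1-\xi_0)c_m^2.\tag{2.7}$$
Observe that $u\in K$, that $S$ depends only on the indices, and that $F$ depends only on the digits.

**Lemma 2.2** *Every test problem is $\kappa$–conditioned, $F'$ has Lipschitz constant at most $\varepsilon$, and the Newton step (1.1) satisfies*
$$\|\hat x-x^*\|\le\varepsilon\min\{\|x-x^*\|,\|x-x^*\|^2\}\quad\text{for every }x.\tag{2.8}$$

**Proof.** The first two assertions follow from (2.3) and the bounds on $\phi$. The Newton system separates into a $y$–part and a $t$–part.

For any $z$, the point $\Pi_K(z)$ lies in the span of its smallest face, and $z-\Pi_K(z)$ is orthogonal to this span. Thus $\Pi_K(z)=P_K(z)z$. The $y$–part of $E$ is therefore $W_1y$, where $W_1=I-P(I-M)$ and $P=P_K(y-My)$. If $W_1v=0$, then $v=Pv$ and $PMv=0$, so $\mu\|v\|^2=\langle Mv,v\rangle=0$. Hence $\hat y=0$.

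The last coordinate satisfies
$$\hat t-t^*=\frac{\phi'(t)(t-t^*)-\phi(t)}{\phi'(t)}.$$
The numerator is bounded in absolute value by both $2\varepsilon_1|t-t^*|$ and $\varepsilon_1|t-t^*|^2/2$. The denominator is at least $1/2$. $\square$

## 3. Lower bounds for stable methods

We first show that, with high probability, each projection call reveals at most one new index, so that $\alpha_m$ remains unknown. We then use this to move the solution to any point of the ray $x^*+\mathbb R_+(u,0)$ without changing any answer.

**Lemma 3.1** *For each $z\in\mathbb R^{2d+1}$ there is a set $I(z)\subseteq\{1,\dots,d\}$ with at most $4/\delta^2$ elements and the following property. If $i,k\notin I(z)$, $g=(\delta,e_i,e_k)$ and $Q'=Q+\mathbb R_+g$, then $\Pi_{Q'}(z)=\Pi_Q(z)$ and $P_{Q'}(z)=P_Q(z)$.*

**Proof.** Let $\nu=(s,p,q)$ be a nonzero element of $Q^\circ$. By (2.4), $s<0$, and at most $2/\delta^2$ entries of $(p,q)$ are as large as $\delta|s|/2$. If $i$ and $k$ avoid the indices of these entries, then $\langle\nu,g\rangle<0$.

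Let $\Phi$ be the smallest face of $Q$ containing $\Pi_Q(z)$. Put $\nu^1=z-\Pi_Q(z)$, and choose $\nu^2\in Q^\circ$ with $\Phi=Q\cap(\nu^2)^\perp$. Let $I(z)$ consist of the exceptional indices of those of $\nu^1,\nu^2$ that are nonzero.

For $i,k\notin I(z)$ we have $\nu^1\in(Q')^\circ$ and $\nu^1\perp\Pi_Q(z)$, so the projections agree. If $\nu^2\ne0$, then $\nu^2\in(Q')^\circ$ and $Q'\cap(\nu^2)^\perp=\Phi$. Thus $\Phi$ is a face of $Q'$ with the projection in its relative interior, and the projectors agree. If $\nu^2=0$, the projection is interior to both cones, and both projectors equal $I$. $\square$

For a run of a procedure, let $L\subseteq\mathbb R^d$ be the span of the $q_m$–components of its evaluation points, and put
$$\xi=\|\Pi_Le_{\alpha_m}\|^2.$$

**Lemma 3.2** *Fix the digits, the starting point and a deterministic $(N,R)$–procedure.*

*(a) If the indices are independent and uniformly distributed, then $\xi\le\xi_0$ with probability at least $1-\varepsilon/2$.*

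*(b) If $\xi\le\xi_0$, there is a vector $w$, orthogonal to the $y$–parts of all evaluation points, such that*
$$M^Tu-w\in K^\circ,\qquad\langle w,u\rangle=\mu\|u\|^2,\qquad\|w\|^2<2\mu\|u\|^2.\tag{3.1}$$

**Proof.** (a) Consider the modified run in which the $k$th projection call is answered with $K_j$ replaced by $Q$ for all $j>k$. By induction, the $k$th query $z^k$ depends only on $\alpha_1,\dots,\alpha_{k-1}$, and the whole run depends only on $\alpha_1,\dots,\alpha_N$.

For $j>k$, both $\alpha_{j-1}$ and $\alpha_j$ are independent of the block $z_j^k$. So the probability that one of them lies in $I(z_j^k)$ is at most $8/(\delta^2d)$. There are at most $N^2$ such pairs $(k,j)$, and $\Pi_S$ and $P_S$ act blockwise. By Lemma 3.1 and (2.7), the modified run equals the true run with probability at least $1-\varepsilon/4$.

In the modified run, $L$ is independent of $\alpha_m$, and $\sum_i\|\Pi_Le_i\|^2=\dim L\le R$. Hence $\xi$ has mean at most $R/d$. By Markov's inequality it exceeds $\xi_0$ with probability at most $\varepsilon/4$.

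(b) Let $w$ vanish outside the component $q_m$, and let this component be
$$\lambda(e_{\alpha_m}-\Pi_Le_{\alpha_m}),\qquad\lambda=\frac{\mu\|u\|^2}{c_m(1-\xi)}.$$
Then $w$ has the required orthogonality, and $\lambda<2c_m\le2\|u\|$ by (2.7). Therefore
$$\langle w,u\rangle=c_m\lambda(1-\xi)=\mu\|u\|^2,\qquad\|w\|^2=\lambda^2(1-\xi)<2\mu\|u\|^2.$$

Put $\nu=M^Tu-w$. By (2.5), $\langle\nu,g_j\rangle=0$ for $j<m$. Since $\langle\nu,u\rangle=0$, the same holds for $j=m$. In particular $\nu_0=0$, and it remains to show that each block $\nu_j$, $j\ge1$, lies in $Q^\circ$.

The $s_j$–component of $\nu$ is $\mu\delta c_j-\gamma c_0\le\delta\|u\|-\gamma c_0$. The $p_j$– and $q_j$–components of $M^Tu$ are multiples of $e_{\alpha_{j-1}}$ and $e_{\alpha_j}$, so each has $\ell_1$–norm at most $\|u\|$. Also
$$\|w\|_1\le\lambda(1+\sqrt{d\xi})\le2\|u\|\big(1+2\sqrt{R/\varepsilon}\big).$$
The $(p_j,q_j)$–part of $\nu$ thus has $\ell_1$–norm at most $4\|u\|(1+\sqrt{R/\varepsilon})$. Now (2.4) and (2.6) give $\nu_j\in Q^\circ$. $\square$

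**Lemma 3.3** *Let $u\in K$ and $w$ satisfy (3.1). Let $x^i=(y^i,t^i)$ be finitely many distinct points with $\langle w,y^i\rangle=0$ and $t^i\ne t^*$. Then for every $\tau>0$ there is an admissible problem $VI(S,\tilde F)$ with solution $(\tau u,t^*)$ such that $\tilde F=F$ in a neighborhood of each $x^i$.*

**Proof.** Put $\bar w=w/\langle w,u\rangle$ and
$$\tilde My=My+\langle\bar w,y\rangle(w-2\mu u).$$
From (2.3) and (3.1) we get $\|w-2\mu u\|=\|w\|$, and
$$\tilde Mu=w-M^Tu,\qquad\langle\tilde My,y\rangle=\mu\|y-\langle\bar w,y\rangle u\|^2,\qquad\|\tilde M\|\le1+\frac{\|w\|^2}{\mu\|u\|^2}<3.$$
Choose a compactly supported $C^\infty$ function $\chi$ with $\chi(t^*)=1$ and $\chi(t^i)=0$ for all $i$. For $\eta>0$ let
$$G(y,t)=\Big(\tilde My+\eta\big(\langle\bar w,y\rangle-\tau\chi(t)\big)\bar w,\ \psi(t)\Big).$$
The quadratic form of $G'(y,t)$ at a vector $(v,\sigma)$ is at least
$$\mu\|v-\langle\bar w,v\rangle u\|^2+\frac\eta2\langle\bar w,v\rangle^2+\Big(\mu-\frac\eta2\tau^2\|\chi'\|_\infty^2\Big)\sigma^2.$$
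So we can fix $\eta$ small enough that $G$ is strongly monotone and $\sup\|G'\|<3$.

We have $G(x^i)=F(x^i)$. Moreover, $G(\tau u,t^*)=(-\tau\nu,0)$, where $\nu=M^Tu-w$ lies in $K^\circ$ and is orthogonal to $u$. Hence $(\tau u,t^*)$ solves $VI(S,G)$.

It remains to match $F$ near the points $x^i$. Let $\zeta:\mathbb R\to[0,1]$ be $C^\infty$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\eta_1>0$ put
$$\omega_i(x)=\zeta(\eta_1\log\|x-x^i\|),\qquad\omega_i(x^i)=1,\qquad\tilde F=G+\sum_i\omega_i\,(F-G).$$
For small $\eta_1$, the supports of the $\omega_i$ are disjoint and do not contain $(\tau u,t^*)$. Then $\tilde F=F$ near each $x^i$, and $(\tau u,t^*)$ solves $VI(S,\tilde F)$. Furthermore,
$$\|F(x)-G(x)\|\le4\|x-x^i\|,\qquad\|x-x^i\|\,\|\nabla\omega_i(x)\|\le\eta_1\|\zeta'\|_\infty.$$
So $\tilde F'(x)$ is within $4\eta_1\|\zeta'\|_\infty$ of a convex combination of $F'(x)$ and $G'(x)$. For small $\eta_1$, therefore, $\tilde F$ is strongly monotone and $\|\tilde F'\|\le3$. It is $C^\infty$ with bounded second derivative. $\square$

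**Theorem 3.1** *Let $\kappa>1$, $N,R\ge1$, $\varepsilon\in(0,1)$ and $\theta=(1-\varepsilon)\rho^{N+1}$. There is a dimension $n$ with the following property. For every $C\ge1$ and every $C$–stable $(N,R)$–procedure in $\mathbb R^n$, there are a $\kappa$–conditioned problem satisfying (2.8) and a sequence of points of $S\setminus\{x^*\}$ converging to $x^*$ such that, at each point $x$ of the sequence,*
$$\frac{\|T(x)-x^*\|}{\|x-x^*\|}\ge\theta-\sqrt{(C^2-1)(1-\theta^2)}\tag{3.2}$$
*with probability at least $1-\varepsilon$. For $C=1$ the right side is $(1-\varepsilon)\rho^{N+1}$.*

**Proof.** Draw the digits and indices independently and uniformly. For $h\ge1$, start the procedure at
$$x_h=(\sqrt{\ell_h}\,g_0,\ t_h)\in S,$$
which depends only on $a_1,\dots,a_h$. Call the run *blind* if $\xi\le\xi_0$ and no evaluation point has last coordinate $t^*$.

For given digits and indices, let $f_h$ be the probability over the seed that the run is not blind. By Lemmas 2.1 and 3.2(a), the mean of $f_h$ is at most $2^{-h}+\varepsilon/2$. By Fatou's lemma, some test problem has $f_h<\varepsilon$ for infinitely many $h$. Fix this problem.

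Let $\bar u=(u,0)/\|u\|$. Since $|t_h-t^*|<\ell_h$, we have $x_h\to x^*$, and the direction of $x_h-x^*$ tends to $(g_0,0)$. By (2.6), infinitely many of the points $x=x_h$ with $f_h<\varepsilon$ satisfy
$$\langle x-x^*,\bar u\rangle\ge\theta\|x-x^*\|.\tag{3.3}$$
These points form the sequence. Fix one of them.

For each rational $\tau>0$ and each finite union $O$ of open balls with rational centers and radii, select, if there is one, an admissible problem $VI(S,\tilde F)$ with solution $(\tau u,t^*)$ and $\tilde F=F$ on $O$. Only countably many problems are selected, so for almost every seed (2.1) holds at $x$ on all of them.

Take such a seed for which the run is blind. By Lemmas 3.2(b) and 3.3, for every rational $\tau>0$ one of the selected problems has solution $(\tau u,t^*)$ and agrees with $F$ near all evaluation points. The procedure makes the same run on that problem and returns the same $T(x)$. By continuity,
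$$\|T(x)-x^*-s\bar u\|\le C\|x-x^*-s\bar u\|\quad\text{for all }s\ge0.$$
Dividing by $\|x-x^*\|$, and using the triangle inequality and (3.3), we obtain
$$\frac{\|T(x)-x^*\|}{\|x-x^*\|}\ge s-C\sqrt{1-2\theta s+s^2}\quad\text{for all }s\ge0.\tag{3.4}$$
If $C=1$, let $s\to\infty$. If $C>1$, take $s=\theta+\sqrt{(1-\theta^2)/(C^2-1)}$. In both cases (3.2) follows. $\square$

**Remark 3.1.** For fixed $N$ and $C$, the right side of (3.2) tends to $1$ as $\kappa\to\infty$ and $\varepsilon\to0$. So no deterministic $C$–stable procedure with budgets independent of the dimension satisfies $\|T(x)-x^*\|=o(\|x-x^*\|)$ on all admissible problems, however large $C$ is.

Quantitatively, $1-\rho^{2(N+1)}\le2(N+1)/(\kappa+1)$. If $N+1\le\kappa/(16C^2)$ and $\varepsilon$ is small, then $1-\theta^2<1/(8C^2)$, and the right side of (3.2) exceeds $7/8-1/\sqrt8>1/2$.

**Remark 3.2.** The linear bound in (2.1) cannot be relaxed. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\downarrow0$. Return $\hat x$ if $\|\hat x-x\|\le\omega(\|E(x)\|/5)$, and return $x$ otherwise. Since $E$ has Lipschitz constant at most $5$ on admissible problems,
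$$\|T(x)-x^*\|\le\|x-x^*\|+\omega(\|x-x^*\|).$$
Since $\|\hat x-x\|=O(\|E(x)\|)$, every Newton step near $x^*$ is accepted.

In $\ell^2$ the lower bound applies to a whole run. There we let $S$ be a product of countably many finite-dimensional polyhedral cones, and let $P_S$ act factor by factor. The requirements on $F$ and on measurability are unchanged.

**Theorem 3.2** *Suppose that a deterministic method in $\ell^2$ reports a point $x^N$ after its $N$th call, $N=1,2,\dots$, where calls of both kinds are counted. Suppose that $\|x^N-x^*\|\le\|x^0-x^*\|$ for all $N$, all admissible problems and all $x^0\in S$. Then for every $\kappa>1$ and $\varepsilon\in(0,1)$ there are a $\kappa$–conditioned problem satisfying (2.8) and a point $x^0\in S\setminus\{x^*\}$ such that*
$$\|x^N-x^*\|\ge\frac{\rho^{N+1}}{4N}\|x^0-x^*\|\quad\text{for all }N\ge1.$$

**Proof.** For each $N$, let $M_N,K^N,u_N$ be the matrix, cone and vector of Section 2, constructed with $R=N$ and with $2^{-N}$ in place of $\varepsilon$. Use (2.2) with $M=\bigoplus_NM_N$, $K=\prod_NK^N$ and a single function $\psi$ constructed with $\varepsilon$. Then (2.3) holds, and the proofs of Lemmas 2.2 and 3.3 apply without change. Let $x^0$ have component $g_0/N$ in the $N$th factor and $t$–coordinate $t_2$. Then $\|x^0-x^*\|<2$.

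Draw all digits and indices independently and uniformly. By Lemma 2.1, the method ever evaluates $F$ at a point with $t=t^*$ with probability at most $1/4$. When everything except the indices of $K^N$ is fixed, the first $N$ calls act on the $N$th factor as an $(N,N)$–procedure. So the conclusion of Lemma 3.2(a) fails for this factor with probability at most $2^{-N-1}$. These probabilities sum to at most $3/4$. Fix a problem for which none of the failures occurs.

Given $N$, extend $u_N$ and the vector $w$ of Lemma 3.2(b) by zeros. They satisfy (3.1). By Lemma 3.3, for every $\tau>0$ the first $N$ answers are also those of an admissible problem with solution $(\tau u_N,t^*)$. By (2.6), the cosine of the angle between $x^0-x^*$ and $(u_N,0)$ is at least $\rho^{N+1}/(4N)$. Now use (3.4) with $C=1$ and this number in place of $\theta$, and let $s\to\infty$. $\square$

## 4. A Fejér monotone Newton–type method

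We now show that the rate in Theorem 3.1 is attained. Let
$$H(z)=F(\Pi_S(z))+z-\Pi_S(z)$$
be the normal map. As in [12, 13, 14], the method below projects $x$ onto a halfspace containing the solution. It uses the Newton step only to choose the normal of that halfspace. Variant (a) of Step 2 is a linearized Peaceman–Rachford iteration [8]. Variants (b) and (c) adapt the ideas of [12] and [13], and are included to identify the source of the obstruction.

### Newton–directed projection step

Step 1. Compute $\hat x$ by (1.1). Put $b=\|x-\hat x\|^{1/2}(x-\hat x)$ and $z^0=\hat x-F(\hat x)$.

Step 2. Compute $y$ and $v$ in one of the following ways.

(a) For $i=0,\dots,j-1$, let $z^{i+1}=z^i-2(I+F'(x))^{-1}(H(z^i)-b)$. Put $y=\Pi_S(z^j)$ and $v=H(z^j)$.

(b) With $P=P_S(z^0)$ and $V=F'(\Pi_S(z^0))P+I-P$, let $z^1=z^0-V^{-1}(H(z^0)-b)$. Put $y=\Pi_S(z^1)$ and $v=H(z^1)$.

(c) With $\hat F(\cdot)=F(\hat x)+F'(\hat x)(\cdot-\hat x)$, let $y$ solve $VI(S,\hat F-b)$. Put $v=F(y)-\hat F(y)+b$.

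Step 3. Let $T(x)$ be the projection of $x$ onto $\{x':\langle v,x'-y\rangle\le0\}$.

Variant (a) is a $(j+2,j+3)$–procedure and variant (b) is a $(3,4)$–procedure. Variant (c) solves a linear VI and so lies outside the model of Section 2. Write
$$q(T)=\limsup_{x\to x^*}\frac{\|T(x)-x^*\|}{\|x-x^*\|}.$$

**Theorem 4.1** *On every admissible problem, each variant is well defined and satisfies $\|T(x)-x^*\|\le\|x-x^*\|$ for all $x$. Variant (a) has $q(T)\le2\rho^j$ if the problem is $\kappa$–conditioned. Variant (b) has $q(T)=0$ if $x^*$ is nondegenerate. Variant (c) always has $q(T)=0$.*

**Proof.** Since $F'$ is positive definite, the matrices $W$, $I+F'(x)$ and $V$ are nonsingular, and the linear VI has a unique solution. In each variant, $y\in S$ and $v-F(y)$ is normal to $S$ at $y$. Hence
$$\langle v,x^*-y\rangle\le\langle F(y),x^*-y\rangle\le\langle F(x^*),x^*-y\rangle\le0.$$
So the set in Step 3 contains $x^*$, which proves the first assertion.

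Let $\Delta=\|x-x^*\|\to0$ and $z^*=x^*-F(x^*)$, so that $H(z^*)=0$ and $\Pi_S(z^*)=x^*$. By (1.2), $\|b\|=(1+o(1))\Delta^{3/2}$, the angle between $b$ and $x-x^*$ tends to zero, and both $z^0-z^*$ and $H(z^0)$ are $O(\Delta^2)=o(\|b\|)$. We claim that $q(T)\le\vartheta$ whenever
$$\|y-x^*\|=O(\|b\|),\qquad\|v-b\|\le(\vartheta+o(1))\|b\|.\tag{4.1}$$
For $\vartheta\ge1$ this follows from the first assertion. For $\vartheta<1$, the angle between $v$ and $x-x^*$ is acute, with sine at most $\vartheta+o(1)$. The projection of $x$ onto $\{x':\langle v,x'-x^*\rangle\le0\}$ is then within $(\vartheta+o(1))\Delta$ of $x^*$. It differs from $T(x)$ by at most $\|y-x^*\|=o(\Delta)$. This proves the claim, and it remains to verify (4.1).

(a) Since $H$ is Lipschitz continuous, $z^i-z^*=O(\|b\|)$ for $i\le j$. Let $A=F'(x^*)$ and $f^i=H(z^i)-b$. The map $\Gamma=2\Pi_S-I$ is nonexpansive, and
$$f^{i+1}-f^i=\tfrac12(I+A)(z^{i+1}-z^i)-\tfrac12(I-A)\big(\Gamma(z^{i+1})-\Gamma(z^i)\big)+o(\|b\|).$$
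The first term on the right is $-f^i+o(\|b\|)$. For a unit vector $h$,
$$\frac{\|(I-A)h\|^2}{\|(I+A)h\|^2}=\frac{1+\|Ah\|^2-2\langle Ah,h\rangle}{1+\|Ah\|^2+2\langle Ah,h\rangle}\le\frac{1-\kappa^{-1}}{1+\kappa^{-1}}=\rho^2.$$
Thus $\|(I+A)^{-1}(I-A)\|\le\rho$, and
$$\|(I+A)^{-1}f^{i+1}\|\le\tfrac\rho2\|z^{i+1}-z^i\|+o(\|b\|)=\rho\|(I+A)^{-1}f^i\|+o(\|b\|).$$
Since $\|I+A\|\le2$, $\|(I+A)^{-1}\|\le1$ and $f^0=-b+o(\|b\|)$, (4.1) holds with $\vartheta=2\rho^j$.

(b) The map $\Pi_S$ is piecewise affine and differentiable at $z^*$, hence affine near $z^*$. So $H$ is smooth there, with $H'(z^0)=V$ and $H'(z^*)$ nonsingular. Therefore $z^1-z^*=O(\|b\|)$ and $H(z^1)-b=o(\|b\|)$. This is (4.1) with $\vartheta=0$.

(c) Adding the inequalities that define $y$ and $x^*$ gives
$$\langle F'(\hat x)(y-x^*),y-x^*\rangle\le\langle b+F(x^*)-\hat F(x^*),y-x^*\rangle.$$
Since $F(x^*)-\hat F(x^*)=O(\Delta^4)$, we get $y-x^*=O(\|b\|)$. Then $v-b=O(\|y-\hat x\|^2)=o(\|b\|)$, and (4.1) holds with $\vartheta=0$. $\square$

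**Corollary 4.1** *Let $N\ge2$ and $\kappa>1$. Consider deterministic $1$–stable procedures, defined in every dimension, that use at most $N$ projection calls and a number of evaluations bounded independently of the dimension. Then*
$$\rho^{N+1}\le\inf_T\ \sup\ q(T)\le2\rho^{N-2},$$
*where the supremum is over the $\kappa$–conditioned problems of all dimensions.*

**Proof.** Apply Theorem 3.1 with $C=1$ and $\varepsilon\to0$, and Theorem 4.1 to variant (a) with $j=N-2$. $\square$

Several earlier lower bounds are related to those of Section 3. Linear rates are known to be optimal for first-order and proximal methods on strongly convex–concave saddle point problems [17], but those methods have no access to Jacobians. The bounds for higher-order methods in [1, 7] concern problems on which every method in the class considered, including Newton's, is slow from the given starting point. Here Newton's method satisfies (2.8) everywhere, and the loss is caused by requirement (2.1).

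The construction uses familiar devices. The comparison of indistinguishable problems goes back to Nemirovsky and Yudin [10], and the chain with a geometric solution follows Nesterov [11]. Hiding successive links below a threshold is a technique of [9] and [2]. The additional ingredients are a homogeneous form of the chain, which one Newton step solves, and the rank-one change in Lemma 3.3, which moves the solution along a ray without affecting any answer.
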